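# THE SENTINEL IS THE IDENTITY: A SHORT PROOF OF THE UNIFORM DYADIC SCAN THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that a Dyadic Scan Transformer (DST) computes all prefix products of any finite monoid $M$ in $\lceil\log_2 n\rceil$ iterations, with parameters independent of $n$. This is Theorem 1 of Anonymous (2026). The original proof shows that the attention patterns are distinct, shows that LayerNorm keeps them distinct, and interpolates them along a generic direction. Our construction needs none of these steps. Every residual vector is a pair of one-hot vectors, so every LayerNorm can act as the identity. A signed sum of two softmax heads equals hard selection exactly, and the sentinel stores the monoid identity. One multiplication rule then covers interior positions, boundary positions, and the sentinel. All weights are given in closed form. For $|M|\ge2$, the network has width $2|M|$ and $|M|^2$ ReLU units.

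## 1 INTRODUCTION

The parities of two adjacent blocks of bits determine the parity of their union. Doubling the block length therefore gives every prefix parity in logarithmically many rounds, and the same holds for any associative operation (Kogge & Stone, 1973; Hillis & Steele, 1986). Anonymous (2026) proves that one weight-shared transformer block can run this algorithm exactly. The work lies in the block itself. Softmax blends the desired operand with two other values, the blend changes near the left boundary, and LayerNorm rescales the result by an input-dependent amount. The original proof builds a multilayer perceptron (MLP) that decodes these distortions. We choose weights under which they never reach the MLP.

**The intuition: keep two monoid elements at every position.** Write $[a,b]$ for the concatenated one-hot codes of $a,b\in M$, and $1$ for the identity. A position that holds $a$ and reads $b$ passes through

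$$[a,1]\ \xrightarrow{\ \text{attention}\ }\ [a,b]\ \xrightarrow{\ \text{MLP}\ }\ [b\circ a,1]. \tag{1}$$

These vectors are rearrangements of one another, so a single LayerNorm fixes them all. The second arrow takes one AND gate per entry of the multiplication table. A missing partner is the case $b=1$, and the sentinel is the case $a=b=1$. The first arrow is exact under softmax because two heads can cancel each other's attention to self.

**Contributions and scope.** We prove the scan theorem for the full architecture, including both residual additions and all four normalizations (§2–3). The proof covers hard selection and positive softmax mixtures, with a fixed or a live sentinel. It occupies Appendix A.1 and relies on no outside result. A separate supplement shows that the number of heads is not a restriction.

## 2 The scan model

We use the architecture of Anonymous (2026, §2 and Appendix D.1), with the ReLU activation specified in their theorem.

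**The computation.** Fix a finite monoid $(M,\circ,1)$. On input $x_1,\dots,x_n\in M$, position $i$ must output $y_i=x_1\circ\cdots\circ x_i$. Position $0$ is a beginning-of-sequence sentinel. Before iteration $t=0,1,\dots$, position $i$ has state $h_i^t\in\mathbb R^d$. The initial states are the token embeddings and a sentinel embedding.

**Normalization.** The maps $N_1,N_2,N_{\rm loop},N_f$ are LayerNorms,

$$N(z)=\gamma\odot\frac{z-\mu(z)\mathbf 1}{\sqrt{\sigma^2(z)+\varepsilon}}+\beta .$$

Here $\mu(z)$ and $\sigma^2(z)$ are the mean and variance of the coordinates of $z$. The gain $\gamma$ and bias $\beta$ are parameters, and $\varepsilon\ge0$ is any fixed constant.

**Attention.** There are $H$ heads of width $d/H$. Head $k$ assigns position $j$ the value $W_{V,k}N_1(h_j^t)$ and returns a read $r_{i,k}$ at position $i$. At iteration $t$, position $i$ may read itself, the sentinel, and its *partner* $i-2^t$, which exists when $i>2^t$. The sentinel may read only itself. There are two attention modes.

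- Under **softmax**, each head has three finite logits, for partner, self, and sentinel. Equivalently, it has three positive weights, and $r_{i,k}$ is the weighted average of the readable values.
- Under **hard selection**, $r_{i,k}$ is the value at $\pi(i)=\max(i-2^t,0)$. This is the partner if there is one and the sentinel otherwise.

**Update and readout.** With $F(z)=W_2\,\mathrm{ReLU}(W_1z+b_1)+b_2$, each iteration computes

$$u_i=h_i^t+W_O(r_{i,1},\dots,r_{i,H}),\qquad h_i^{t+1}=N_{\rm loop}\big(u_i+F(N_2(u_i))\big). \tag{2}$$

A *live* sentinel obeys Eq. (2). A *fixed* sentinel is held at its embedding. After $T$ iterations, the output is $W_{\rm out}N_f(h_i^T)+b_{\rm out}$.

## 3 What the construction guarantees

The proofs are in Appendix A. We assume $m=|M|\ge2$. This loses nothing, since the trivial monoid is a submonoid of $\mathbb Z_2$.

**Theorem 1 (Uniform log-depth scan).** *Fix a finite monoid $M$ and either attention mode. There is a DST with two heads, width $2m$, and $m^2$ ReLU units such that, for every $n\ge1$, every input in $M^n$, and every $T\ge\lceil\log_2n\rceil$, the output at each position $1\le i\le n$ is, in exact arithmetic, the one-hot vector of $y_i$. The same parameters work with a fixed or a live sentinel.*

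This is Theorem 1 of Anonymous (2026), with explicit sizes. Apart from the attention logits and two normalization constants, all parameters are integers. The multiplication table enters only through $W_2$.

The original statement leaves the number of heads unspecified. Two heads give our shortest argument, but any number will do.

**Proposition 1 (Any number of heads).** *For every $H\ge1$, Theorem 1 holds with $H$ heads, width $O(Hm)$, and at most $m^2+m+1$ ReLU units.*

**Why the cancellation survives the boundary.** Our heads weight partner, self, and sentinel in the ratios $1:1:2$ and $1:2:1$. Their denominators agree with a partner, where both are $4$, and without one, where both are $3$. Twice the first head minus the second therefore removes the self term in both cases. The sentinel makes the denominators match and contributes nothing else, because its value is zero.

**What is no longer needed.** Table 1 compares the two proofs. We keep the original's one-hot states, read buffer, and window induction.

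Table 1: **The two proofs of the scan theorem.**

| Step | Anonymous (2026, Appendix B.2) | Appendix A.1 |
|---|---|---|
| Coordinates | State, extra sentinel symbol, buffer, two anchors | State and buffer |
| Softmax | Show that all read patterns are distinct | Equals hard selection, by Eq. (3) |
| LayerNorm before the MLP | Show injectivity using the anchors | Acts as the identity |
| MLP | Choose a direction outside finitely many hyperplanes, sort, interpolate, expand into hinges | Written out in Eq. (4) |
| Transitions | Separate combine, keep, and sentinel rules | One rule, Eq. (1) |

## 4 Related work

**Scans in transformers.** Liu et al. (2023) simulate automata by a parallel scan with two heads and a three-layer MLP. Their parameters depend on the length, and their model omits residual connections and LayerNorm. Padding a scan with the identity is standard and also appears there. The closest precursor of our MLP is RegularGPT (Chi et al., 2023, §7.2), which concatenates two transition matrices and multiplies them with a two-layer ReLU network. That argument uses logits $0$ and $-\infty$ and does not track normalization or residual additions. Merrill & Sabharwal (2025) recognize regular languages with a looped eight-layer block that computes its own routing, using averaging-hard attention and masked pre-norm. None of these results gives Theorem 1, whose only earlier proof known to us is the original.

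**Softmax and exact selection.** The usual route from hard to soft attention is to enlarge the logits and control the remaining error (Liu et al., 2023; Yang et al., 2024; Brösamle & Eckstein, 2026). Subtracting two softmax maps to suppress unwanted attention is the idea behind the Differential Transformer (Ye et al., 2024). Our observation is that, on the DST support, matched denominators and a zero-valued sentinel make this subtraction exact at every position.

**Normalization and lookup tables.** Codes of constant mean and variance, ReLU gates for Boolean functions, and cancellation of the residual are established tools, collected by Yang et al. (2025). Anonymous (2026) already uses constant mean and variance for the states between iterations. Here the property also holds after attention, which is what removes the injectivity and interpolation arguments.

## 5 Limitations and conclusion

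Like the original theorem, our result concerns representability in exact arithmetic with a supplied mask. It does not address training, the floating-point certificate for trained models, or the language-model results of Anonymous (2026). We do not claim that the widths are minimal. In this setting, the scan theorem reduces to one linear identity, one table lookup, and the classical doubling induction.

## AI use statement

This paper, including its proofs, was written by a large language model. The proofs have not been machine-checked.

## A PROOFS

### A.1 UNIFORM SCAN (THEOREM 1)

**States and normalization.** Let $(e_a)_{a\in M}$ be the standard basis of $\mathbb R^m$. Write vectors in $\mathbb R^{2m}$ as $(\xi,\eta)$, and set $[a,b]=(e_a,e_b)$. Embed token $a$ as $[a,1]$ and the sentinel as $[1,1]$. Every $[a,b]$ has mean $1/m$ and variance $s=(m-1)/m^2>0$. Give all four LayerNorms gain $\sqrt{s+\varepsilon}$ and bias $1/m$ in each coordinate. They then fix every $[a,b]$.

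Suppose that $h_i^t=[a_i,1]$ for $0\le i\le n$, with $a_0=1$. We compute one iteration.

**Attention.** Both heads use the value map $(\xi,\eta)\mapsto\xi-\eta$. The values are $v_j=e_{a_j}-e_1$, so $v_0=0$. Under softmax, give head $k\in\{1,2\}$ the weights $(1,k,3-k)$ for partner, self, and sentinel. Then

$$r_{i,k}=\frac{v_{\pi(i)}+k\,v_i}{Z_i},\qquad\text{and hence}\qquad 8r_{i,1}-4r_{i,2}=\frac{4}{Z_i}\,v_{\pi(i)}=v_{\pi(i)}. \tag{3}$$

Here $Z_i=4$ if $i$ has a partner. Otherwise $Z_i=3$ and $v_{\pi(i)}=0$. At $i=0$ every vector in Eq. (3) is zero.

Let $W_O(r_1,r_2)=(0,\,8r_1-4r_2)$ under softmax and $(0,r_1)$ under hard selection. In either mode,

$$u_i=[a_i,1]+(0,\;e_{a_{\pi(i)}}-e_1)=[a_i,a_{\pi(i)}].$$

**Multiplication.** Define the MLP by

$$F(\xi,\eta)=\sum_{a,b\in M}\mathrm{ReLU}(\xi_a+\eta_b-1)\,\big([b\circ a,1]-[a,b]\big). \tag{4}$$

On input $[a,b]$, unit $(a,b)$ equals one and all other units vanish. Thus $[a,b]+F([a,b])=[b\circ a,1]$, and Eq. (2) gives

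$$h_i^{t+1}=[a_{\pi(i)}\circ a_i,\;1]\qquad(0\le i\le n). \tag{5}$$

In particular the sentinel stays at $[1,1]$, whether it is live or fixed.

**Windows and readout.** Put $x_j=1$ for $j\le0$, and let $w_i^t=x_{i-2^t+1}\circ\cdots\circ x_i$ for every integer $i\le n$. Since $w_j^t=1$ for all $j\le0$, associativity gives

$$w_i^{t+1}=w_{i-2^t}^t\circ w_i^t=w_{\pi(i)}^t\circ w_i^t .$$

Initially $h_i^0=[w_i^0,1]$, so Eq. (5) and induction give $h_i^t=[w_i^t,1]$ for all $t$. If $2^T\ge n$, then $w_i^T=y_i$ for $1\le i\le n$. The readout $(\xi,\eta)\mapsto\xi$ returns $e_{y_i}$. □

### A.2 ANY NUMBER OF HEADS (PROPOSITION 1)

Theorem 1 does not depend on this subsection. As above, a LayerNorm with positive gain can be chosen to fix all rearrangements of a given nonconstant vector.

**Padding.** For $H>2$, pad the states with zeros to width $Hm$, adjust the two normalization constants, and give the extra heads zero values. For $H=1$ with hard selection, keep the first head and pad its value with zeros.

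**One softmax head.** Add a sentinel symbol $\bot$, with the convention $\bot\circ a=a$. Take $d=2(m+1)$ and embed each $a\in M\cup\{\bot\}$ as $c(a)=(e_a,-e_a)$. Let $N_1,N_{\rm loop},N_f$ fix these vectors. Use the value map $(\xi,\eta)\mapsto(0,4\xi)$, the output map $W_O=I$, and weights $(2,1,1)$ for partner, self, and sentinel. After attention, a token holding $a$ has residual vector

$$U(a,b)=(e_a,\;2e_b+e_\bot)\quad\text{or}\quad U(a,\bot)=(e_a,\;2e_\bot+e_a),$$

according as its partner holds $b\in M$ or is missing. All of these are rearrangements of $(2,1,1,0,\dots,0)$, so let $N_2$ fix them.

For each $a\in M$ and $b\in M\cup\{\bot\}$, include the unit $\mathrm{ReLU}(\xi_a+\eta_b-2)$ with output vector $c(b\circ a)-U(a,b)$. It equals one on $U(a,b)$ and zero on the other vectors $U(a',b')$. The new state is therefore $c(b\circ a)$. With a fixed sentinel, the window induction and readout of Appendix A.1 finish the proof.

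A live sentinel has $u_0=(e_\bot,3e_\bot)$. Its $\xi_\bot$ coordinate exceeds its mean $4/d$, and $N_2$ has positive gain and bias. The unit $\mathrm{ReLU}(\xi_\bot)$ is therefore positive on $N_2(u_0)$, while it vanishes on every $U(a,b)$. Add this unit and choose its output vector so that $u_0+F(N_2(u_0))=c(\bot)$. The sentinel now stays at $c(\bot)$, and the token updates are unchanged. The total is $m(m+1)+1$ units. □
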